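# Matching error bounds for Kernel Fisher Linear Discriminant with balanced sub-Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give dimension-free upper and lower bounds on the worst-case error of the ridge-regularized Kernel Fisher Linear Discriminant. The two classes are balanced, share a covariance Σ, and are sub-Gaussian with variance proxy (1+ε)Σ, where 0 ≤ ε ≤ 1. The sample size must exceed a fixed polynomial in the normalized problem parameters and their reciprocals. Up to absolute constants, we locate a critical class separation and determine the error exponent above it. Problems with ε = 0 obey the optimal Gaussian bound, and this fails for every fixed ε > 0.

## 1 Introduction

Durrant and Kabán [1] proposed an error bound for the Kernel Fisher Linear Discriminant (KFLD) [2] when the classes are Gaussian in feature space. Its main ingredients are the distance between the means, the trace and largest eigenvalue of Σ, the sample size $N$, and the regularization parameter α. Regularization enters through the Kantorovich inequality, at the cost of a factor of order at least $\lambda_{\max}(\Sigma)/\alpha$ in the exponent. They motivate their model by approximate normality, and expect the extension to sub-Gaussian classes to be routine. We ask what the best bound in these quantities is, and how much of it survives when the tails are slightly heavier than Gaussian.

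Later work gives limiting errors for Gaussian classes [3], and dimension-free risk formulas for ridge regression when quadratic forms in the features concentrate [4]. Minsker, Ndaoud and Shen [5] find the minimax error exponent and analyse ridge classifiers, assuming independent coordinates. Tsigler et al. [6] bound the margin of ridge classifiers under a high effective rank condition on the tail of the data. Gaussian formulas are known to fail for scale mixtures [7, 8] and in other models [9, 10]. Closest to our examples is the work of Shamir [11], who showed that interpolation weights each training point by the inverse squared norm of its high-dimensional part. To our knowledge, the worst possible size of this effect under a sub-Gaussian assumption has not been determined.

We determine it for balanced classes with a shared covariance and variance proxy $(1+\epsilon)\Sigma$, $\epsilon\in[0,1]$. Scale the features so that $\lambda_{\max}(\Sigma)\le1$. Let the means be $2\Delta\ge2$ apart, let $\mathrm{Tr}\,\Sigma\le\gamma N$, and put

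$$\bar\epsilon=\epsilon\log\frac e\epsilon,\qquad k=\frac{\min\{1,\gamma\}}\alpha,\qquad K=1+\bar\epsilon k,$$

with $\bar\epsilon=0$ if $\epsilon=0$. Define

$$\mathcal E=\min\left\{\frac{\Delta^2}{K+\sqrt k},\ \frac{\Delta^4}{\gamma K^2}\right\},\qquad T=\gamma\left(1+\frac{\bar\epsilon}\alpha\right)\min\left\{1,\frac{\epsilon\gamma}\alpha\right\}.\tag{1.1}$$

Suppose $N$ exceeds a fixed polynomial in $\Delta,\alpha^{\pm1},\gamma^{\pm1}$. We show that the worst-case error is at least $1/4$ when $\Delta^2$ is below a constant multiple of $T$. Above another constant multiple, its exponent is of order exactly $\mathcal E$ (Theorem 1).

We also construct two problems with the same means and covariance, and with ε arbitrarily small, on which weakly regularized KFLD has error near 0 and near 1 respectively (Theorem 2). A by-product of our lower bounds is that Theorem 1 of [1] is not valid as stated. We do not use that theorem.

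The rest of this section fixes the setting. We then reduce KFLD to a weighted population problem, derive the upper bound, and construct examples that match it. Proofs of the lemmas are in the Appendix.

### 1.1 The classification problem

The features lie in a separable real Hilbert space $\mathcal H$, of finite or infinite dimension. We observe $N$ independent points $x_i$, half with label $y_i=1$ and half with label $y_i=-1$. An independent query point $(x,y)$ has each label with probability $1/2$.

Placing the origin midway between the class means, write $x=y\mu+\xi$. Fix $\Delta\ge1$, $\gamma>0$ and $\epsilon\in[0,1]$. Let $\mathcal P$ be the family of problems in which ξ has mean zero and the same covariance $\Sigma\neq0$ in both classes, and

$$\|\mu\|=\Delta,\quad\lambda_{\max}(\Sigma)\le1,\quad\mathrm{Tr}\,\Sigma\le\gamma N,\quad\mathrm E\big[e^{v^\top\xi}\mid y\big]\le e^{(1+\epsilon)v^\top\Sigma v/2}\ \ \forall v.\tag{1.2}$$

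The coordinates of ξ may be dependent, and its law may depend on $y$. The case $\epsilon=0$ is called *strictly sub-Gaussian* and includes Gaussian classes.

### 1.2 Notation

We write $\mathrm E_y$ for expectation within class $y$, and $D=\Delta^2$. The letters $c,C$ denote positive absolute constants, which are suppressed in $\lesssim$, $\gtrsim$ and $\asymp$. Throughout we assume

$$N\ge\Lambda^{C_0},\qquad\Lambda=2+\Delta+\alpha+\gamma+1/\alpha+1/\gamma,\tag{1.3}$$

where $C_0$ is a sufficiently large absolute constant.

A quantity is *negligible* if its absolute value is at most $\Lambda^CN^{-1/4}$, and $a\approx b$ means that $a-b$ is negligible. By (1.3), negligible terms can be absorbed into any quantity that is at least a fixed power of $1/\Lambda$. The abbreviation w.h.p. means with probability at least $1-CN^{-1/2}$ over the training set.

### 1.3 Kernel Fisher Linear Discriminant

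Let $\hat\mu_\pm$ be the sample class means, and $\hat\Sigma$ the within-class scatter divided by $N$. With the regularizer analysed in [1] and $\alpha>0$, KFLD predicts the sign of

$$(\hat\mu_+-\hat\mu_-)^\top(\hat\Sigma+\alpha I)^{-1}\Big(x-\frac{\hat\mu_++\hat\mu_-}2\Big).$$

The total sample covariance is $\hat\Sigma_{\rm tot}=\hat\Sigma+\frac14(\hat\mu_+-\hat\mu_-)(\hat\mu_+-\hat\mu_-)^\top$. By the Sherman–Morrison formula, the KFLD score is a positive multiple of the function $\hat f(x)=\hat b+\hat w^\top x$ that minimizes

$$\frac1N\sum_i(y_i-b-v^\top x_i)^2+\alpha\|v\|^2\tag{1.4}$$

over $(b,v)$. We study $\mathrm{err}=\Pr_{(x,y)}\{y\hat f(x)\le0\}$. If $y\hat f(y\mu)>0$ for both labels, Chernoff's bound and (1.2) give

$$\mathrm{err}\le\max_y\exp\left(-\frac{\hat f(y\mu)^2}{4\,\hat w^\top\Sigma\hat w}\right).\tag{1.5}$$

## 2 Results

A training point of high leverage is cheap to fit, and so has little influence on the mean of $\hat f$. Condition (1.2) prevents leverages from being much above average. It does, however, allow a fraction of order ε of them to be very small, and those points can dominate the classifier. Our bounds measure how far this can go.

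### 2.1 Dimension-free bound on the leverages

Let $A=\mathrm E(\hat\Sigma_{\rm tot}+\alpha I)^{-1}$ and $H=\mathrm{Tr}(A\Sigma)/N$, so that $0<H\le\gamma/\alpha$. Call $h=h(x,y)$ a *leverage function* if

$$0\le h\le(1+\epsilon)H,\qquad\mathrm E_yh=H\ \ (y=\pm1),\qquad\mathrm E\big|h-\xi^\top A\xi/N\big|\le\Lambda^3N^{-1/2}.$$

**Lemma 1.** *Every problem in $\mathcal P$ has a leverage function.*

When $\epsilon=0$, these conditions force $h=H$ almost surely.

### 2.2 Reduction of KFLD to a weighted population problem

Fix a leverage function and put $u=1/(1+h)$. Let $f_*(x)=b_*+w_*^\top x$ minimize

$$\mathrm E[u(y-b-v^\top x)^2]+\alpha\|v\|^2,\tag{2.1}$$

and let $r=y-f_*(x)$. Denote by Ψ the covariance operator of the random vector $\hat w$.

**Lemma 2.** *For every problem in $\mathcal P$ and every leverage function:*

1. *$\lambda_{\max}(\Psi)\approx0$, and*
$$\alpha\,\mathrm{Tr}\,\Psi+\mathrm E[u^2\,\xi^\top\Psi\xi]\approx\mathrm E[u(1-u)r^2].\tag{2.2}$$
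2. *For each fixed operator $0\preceq F\preceq I$, w.h.p. $\hat f(\pm\mu)\approx f_*(\pm\mu)$ and $\hat w^\top F\hat w\approx w_*^\top Fw_*+\mathrm{Tr}(F\Psi)$.*
3. *If $\dim\mathcal H=n<\infty$, then $\mathrm E[1-u]\approx(n-\alpha\,\mathrm{Tr}A)/N$.*

The proof uses leave-one-out and Efron–Stein arguments in the manner of [7, 12].

We can solve (2.1) explicitly. Put $\omega=(1+H)u$ and $\rho=\alpha(1+H)$. The weighted class masses, mean shifts and within-class covariance are

$$m_y=\mathrm E_y\omega,\qquad\nu_y=\mathrm E_y[\omega\xi]/m_y,\qquad S=\mathrm E[\omega(\xi-\nu_y)(\xi-\nu_y)^\top].$$

Further, let

$$\frac1m=\frac12\Big(\frac1{m_-}+\frac1{m_+}\Big),\qquad\beta=\frac12\Big(\frac1{m_-}-\frac1{m_+}\Big),\qquad\tilde\mu=\mu+\frac{\nu_+-\nu_-}2,$$

$$v_*=(S+\rho I)^{-1}\tilde\mu,\qquad Q=\tilde\mu^\top v_*,\qquad L=\frac1{Q+1/m},\qquad\tau=LQ.$$

Multiplied by $1+H$, the objective (2.1) equals

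$$\frac12\sum_ym_y\big(y-b-v^\top(y\mu+\nu_y)\big)^2+v^\top(S+\rho I)v.$$

Its stationarity equations hold for the function with slope $Lv_*$ and residual $yL/m_y$ at $y\mu+\nu_y$. Hence

$$w_*=Lv_*,\qquad f_*(y\mu)=L(yQ+\beta-v_*^\top\nu_y),\qquad\mathrm E[\omega r^2]+\rho\|w_*\|^2=L.\tag{2.3}$$

The next lemma limits the distortion that the weights can cause.

**Lemma 3.** *Let $B=1+\bar\epsilon H$ and $\eta=\min\{1,\epsilon H\}$. Then*

$$0\le m_y-1=\frac1{1+H}\,\mathrm E_y\frac{(H-h)^2}{1+h}\le\frac{\epsilon H^2}{1+H},\tag{2.4}$$

$$\tfrac12\Sigma\preceq S\preceq8B\Sigma,\qquad(v^\top\nu_y)^2\le8\eta\,v^\top Sv\quad\forall v.\tag{2.5}$$

### 2.3 Main Result: Matching bounds on the generalization error of KFLD

We first bound the numerator and denominator in (1.5). In Sections 2.3.1 and 2.3.2 we assume $D\ge C_1\max\{K,T\}$, where $C_1$ is a large absolute constant.

#### 2.3.1 Lower-bounding the margin

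Since $H\le\gamma/\alpha$, we have $\eta B\le1+T$. By (2.5), $\|\nu_y\|^2\le64\eta B\le D/4$. Thus $\|\tilde\mu\|\ge\Delta/2$, and

$$Q\ge\frac D{4(8B+\rho)}.\tag{2.6}$$

By (2.4), $2|\beta|\le\min\{1,\epsilon H^2/(1+H)\}$. It follows that $|\beta|B\le\eta B$ and

$$2|\beta|\rho\le\min\{\alpha+\gamma,\ \epsilon\gamma^2/\alpha\}\le2T,$$

where the last step uses the fact that $\alpha\le\gamma$ whenever $\epsilon\gamma\ge\alpha$. Therefore $|\beta|/Q\lesssim(1+T)/D$.

Next, $S\preceq8BI$ implies $v_*^\top Sv_*\le8BQ/(8B+\rho)$. With (2.5) and (2.6), this gives

$$(v_*^\top\nu_y)^2/Q^2\le256\,\eta B/D\lesssim(1+T)/D.$$

For large $C_1$, both $|\beta|$ and $|v_*^\top\nu_y|$ are therefore at most $Q/4$. By (2.3), $yf_*(y\mu)\ge\tau/2$. Since $\tau\ge Q/(1+Q)\ge\Lambda^{-C}$, Lemma 2 gives, w.h.p.,

$$y\hat f(y\mu)\ge\tau/3\qquad(y=\pm1).\tag{2.7}$$

#### 2.3.2 Upper-bounding the variance

We have $u\ge1/(2+2H)$, $1-u\le2H/(1+H)$ and $\mathrm E[ur^2]\le L/(1+H)$. So, up to negligible terms, (2.2) gives

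$$\mathrm{Tr}\,\Psi\le2\alpha HL/\rho^2,\qquad\mathrm{Tr}(\Sigma\Psi)\le8HL.$$

Also $w_*^\top(S+\rho I)w_*=\tau^2/Q$ and $L\le\tau^2(Q^{-1}+Q^{-2})$. By Lemma 2, w.h.p. and up to negligible terms,

$$\frac{\|\hat w\|^2}{\tau^2}\le\frac1{\rho Q}+\frac{2\alpha H}{\rho^2}\Big(\frac1Q+\frac1{Q^2}\Big),\qquad\frac{\hat w^\top\Sigma\hat w}{\tau^2}\le\frac2Q+8H\Big(\frac1Q+\frac1{Q^2}\Big).\tag{2.8}$$

Note that $\alpha H\le\min\{\rho,\gamma\}$, which implies $H\le k\max\{1,\rho\}$.

*Case $\rho\ge1$.* Here $B\le K\rho$, so $1/Q\lesssim K\rho/D$. Since $\Sigma\preceq I$, the first bound in (2.8) gives

$$\hat w^\top\Sigma\hat w/\tau^2\lesssim K/D+\gamma K^2/D^2.$$

*Case $\rho<1$.* Here $B\le K\le D$, so $L\le1/Q\lesssim B/D\le1$ and $\tau\asymp1$. Thus (2.8) gives

$$\|\hat w\|^2\lesssim\frac B{\rho D},\qquad\hat w^\top\Sigma\hat w\lesssim\frac{(1+H)B}D.\tag{2.9}$$

We claim that, w.h.p.,

$$\hat w^\top\Sigma\hat w\lesssim B/D+\min\{1,\gamma\}\,\|\hat w\|^2.\tag{2.10}$$

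This is immediate if $\gamma\ge1$. Otherwise we use the following form of [14, Theorem 9]. Take $n$ i.i.d. centred sub-Gaussian vectors with covariance $\Gamma\preceq I$ and variance proxy $2\Gamma$. If $a\ge1$ and $\mathrm{Tr}\,\Gamma+a\le n$, then with probability at least $1-e^{-a}$ their empirical second moment is within $C\sqrt{(\mathrm{Tr}\,\Gamma+a)/n}$ of Γ in operator norm.

Apply this with $a=\sqrt N$ to the vectors $(\Sigma+C_2\gamma I)^{-1/2}\xi_i$ of the positive class, for which $\mathrm{Tr}\,\Gamma\le N/C_2$. For large $C_2$ the deviation is at most $1/2$, and therefore

$$\Sigma\preceq\frac4N\sum_{i:y_i=1}\xi_i\xi_i^\top+C_2\gamma I.$$

In this class, $\hat w^\top\xi_i=1-\hat f(\mu)-e_i$, where $e_i=y_i-\hat f(x_i)$. By (2.3) and $\omega\ge1/2$, we have $(1-f_*(\mu))^2\le4L\lesssim B/D$. Evaluating (1.4) at $(0,\mu/D)$ and using Chebyshev's inequality gives $N^{-1}\sum_ie_i^2\le(2+\alpha)/D\le3/D$ w.h.p. This proves (2.10).

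Since $\min\{1,\gamma\}/\rho=k/(1+H)$, combining (2.9) and (2.10) yields

$$\hat w^\top\Sigma\hat w\lesssim\frac{1+\bar\epsilon H}D\Big(1+\min\Big\{1+H,\frac k{1+H}\Big\}\Big)\lesssim\frac{K+\sqrt k}D.$$

In both cases, then, w.h.p.

$$\hat w^\top\Sigma\hat w\lesssim\tau^2/\mathcal E.\tag{2.11}$$

#### 2.3.3 Lower-bounding the error

All our examples have the form

$$x=\big(y\Delta+z,\ \sqrt\lambda\,s\,g\big)\in\mathbb R^{1+d}.\tag{2.12}$$

Here $z\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_d)$ are independent of each other and of $y$. The scale $s=s(y,z)\ge0$ satisfies $\mathrm E_ys^2=1$ and $s^2\le1+\epsilon$. Both classes have covariance $\mathrm{diag}(1,\lambda I_d)$. Integrating first over $g$ shows that (1.2) holds whenever $\lambda\le1$ and $1+\lambda d\le\gamma N$.

By orthogonal symmetry in the last $d$ coordinates, $A$ and Ψ are diagonal and are multiples of the identity on those coordinates. For the same reason, $w_*=(t/\Delta,0)$ for some real $t$. Since $\mathrm E|\|g\|^2-d|\le\sqrt{2d}$ and $A\preceq I/\alpha$, the function $h=Hs^2$ is a leverage function.

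Let $\hat\sigma^2$ be λ times the squared norm of the last $d$ coordinates of $\hat w$. Lemma 2 gives

$$\alpha H+\lambda\,\mathrm E[1-u]\approx\frac{\lambda d}N,\qquad\hat\sigma^2\approx\sigma^2:=\frac{\lambda\,\mathrm E[u(1-u)r^2]}{\alpha+\lambda\,\mathrm E[u^2s^2]}\quad\text{w.h.p.}\tag{2.13}$$

In this subsection $\lambda=\min\{1,\gamma\}/4$ and $s$ is even in $z$. Hence $\nu_y=0$. Writing $S_{00}$ for the first diagonal entry of $S$, we have

$$Q=\frac D{S_{00}+\rho},\qquad t=\tau\ge\Lambda^{-C},\qquad\frac{1-t}t=\frac1{mQ}.$$

Call the design *wide* if $d=\lceil\gamma N/(2\lambda)\rceil$. In that case (2.13) gives $\alpha H\ge\gamma/5$. Consequently $\lambda u^2s^2=\lambda u(1-u)/H\le\alpha$, and

$$\frac\gamma5\le\alpha H\le\gamma,\qquad\sigma^2\ge\frac k8\,\mathrm E[u(1-u)r^2].\tag{2.14}$$

To pass from σ to the error, choose a label with $y\hat b\le0$. In Examples 1 and 2 below, the event $\{|z|\le1,\ s\ge1\}$ has probability at least $1/2$. On this event $y\hat f(x)\le2|\hat w^\top\mu|+s\hat\sigma g'$, where $g'$ is standard normal and independent of $z$. Let Φ be the standard normal distribution function. Provided $\sigma\ge\Lambda^{-C}$, as it is in each use below, we get w.h.p.

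$$\mathrm{err}\ge\tfrac14\Phi(-2|\hat w^\top\mu|/\hat\sigma)\ge c\exp(-Ct^2/\sigma^2).\tag{2.15}$$

**Example 1: Gaussian classes.** Take $s=1$. The error is always at least the Bayes error $\Phi(-\Delta)\ge ce^{-CD}$. Moreover $t=D/(D+1+\rho)$, and

$$\frac{\sigma^2}{t^2}=\frac{\lambda H}{\alpha(1+H)^2+\lambda}\left(\frac1D+\frac{(1+\rho)^2}{D^2}\right).$$

If $\gamma\ge1$, take the wide design. Then (2.14) gives $\sigma^2/t^2\ge\alpha H/(8D^2)\gtrsim\gamma/D^2$.

If $k\ge1$, take instead $d=N$. Then (2.13) gives $H(1+H)\approx k/4$. So $H\asymp\sqrt k$ and $\alpha(1+H)^2\lesssim\lambda$, whence $\sigma^2/t^2\gtrsim\sqrt k/D$.

For the next two examples, let $\mathcal R=\{|z|>z_\epsilon\}$ have probability $\epsilon/2$. Since $\mathrm E[z^2\mid\mathcal R]\ge\max\{1,z_\epsilon^2\}$ and $\epsilon\gtrsim e^{-z_\epsilon^2}$, we have

$$\mathrm E[z^2\mathbf 1_{\mathcal R}]\gtrsim\bar\epsilon.\tag{2.16}$$

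**Example 2: short vectors in both classes.** Suppose $\bar\epsilon k\ge5$, so that $\alpha/\gamma\le1/5$, and take the wide design. Set $s^2=\alpha/\gamma$ on $\mathcal R$. Off $\mathcal R$, let $s^2$ be the constant in $[1,1+\epsilon]$ that makes $\mathrm E_ys^2=1$. Then $\beta=0$ and $r=y(1-t)-tz/\Delta$.

On $\mathcal R$ we have $h\in[1/5,1]$, so $u(1-u)\ge1/8$. By (2.14) and (2.16),

$$\sigma^2/t^2\gtrsim\bar\epsilon k/D\gtrsim K/D.$$

Suppose in addition that $\gamma\ge1$ and $\epsilon\gamma\le\alpha$. Then $m\le2$ by (2.4), and $S_{00}\gtrsim\bar\epsilon(1+H)=\bar\epsilon k\rho$ by (2.16). Hence $(1-t)/t\gtrsim K\rho/D$. Off $\mathcal R$ we have $u(1-u)\ge H/(2+2H)^2$, so

$$\frac{\sigma^2}{t^2}\gtrsim\frac H{\alpha(1+H)^2}\cdot\frac{K^2\rho^2}{D^2}\gtrsim\frac{\gamma K^2}{D^2}.$$

**Example 3: short vectors in one class.** Suppose $T\ge2$, and take the wide design. Keep $s=1$ in the negative class. In the positive class, set $s=0$ on $\mathcal R$ and $s^2=1/(1-\epsilon/2)$ elsewhere. Then $m_-=1$, and (2.4) and (2.16) give

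$$\beta\gtrsim\min\Big\{1,\frac{\epsilon H^2}{1+H}\Big\},\qquad S_{00}\gtrsim\bar\epsilon H.$$

If $\gamma\ge\alpha$, these bounds and (2.14) give $\beta(S_{00}+\rho)\gtrsim T$. If $\gamma<\alpha$, then $\beta\rho\gtrsim\epsilon\gamma^2/\alpha\ge T-1\ge T/2$. Either way, $\beta/Q\gtrsim T/D$.

When $D\le cT$, we therefore have $\beta\ge2Q$, and (2.3) gives $f_*(-\mu)\ge\tau$. So w.h.p. $\hat f(-\mu)>0$. The negative class is Gaussian, so at least half of it is misclassified.

#### 2.3.4 Putting the bounds together

**Theorem 1.** *Let $\Delta\ge1$, $\alpha,\gamma>0$ and $\epsilon\in[0,1]$, and let $\mathcal E,T$ be as in (1.1). Train KFLD on balanced classes, with $N$ satisfying (1.3). There are absolute constants $c,C>0$ such that:*

*(a) If $\Delta^2\ge CT$, then for every problem in $\mathcal P$, w.h.p. $\mathrm{err}\le2e^{-c\mathcal E}$.*

*(b) For some problem in $\mathcal P$, w.h.p. $\mathrm{err}\ge ce^{-C\mathcal E}$. If $\epsilon=0$, this problem can be taken Gaussian.*

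*(c) If $\Delta^2\le cT$, then for some problem in $\mathcal P$, w.h.p. $\mathrm{err}\ge1/4$.*

*Proof.* If $D<C_1K$, then $\mathcal E<C_1$ and (a) is trivial for small $c$. Otherwise (a) follows from (1.5), (2.7) and (2.11). Part (c) is Example 3, since $1\le D\le cT$ forces $T\ge2$.

For (b), Examples 1 and 2 with (2.15) give a problem with error at least $c\exp(-CD/(K+\sqrt k))$. It remains to do the same for the exponent $D^2/(\gamma K^2)$. There are three cases.

- If $\gamma<1$, then $D/K\le1+D^2/(\gamma K^2)$, so the same problem suffices.
- If $\gamma\ge1$ and $\epsilon\gamma\le\alpha$, use Example 2 when $\bar\epsilon k\ge5$, and the wide Example 1 otherwise.
- If $\gamma\ge1$ and $\epsilon\gamma>\alpha$, then $T=\gamma K$. Either (c) applies, or $D/K\lesssim D^2/(\gamma K^2)$. ∎

**Comments.** For $\gamma\ge1$, $\alpha\le1$ and large separation, the exponent has order

$$\frac{\Delta^2}{\alpha^{-1/2}+\epsilon\log(e/\epsilon)\,\alpha^{-1}}.$$

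So the Kantorovich loss $1/\alpha$ improves to its square root, and no further, when $\epsilon=0$. For every fixed $\epsilon>0$, the order $1/\alpha$ is correct as $\alpha\to0$. No condition number of Σ is needed in either case.

The threshold $T$ vanishes when $\epsilon=0$. To see its effect, take $\alpha=1$, fix $\epsilon>0$, and let γ be large. Gaussian problems have small error once $\Delta^2\gg\sqrt\gamma$, whereas the worst case over $\mathcal P$ stays at least $1/4$ until $\Delta^2\asymp\gamma$.

Stronger regularization removes this gap. If $\alpha\ge\min\{1,\gamma\}+\epsilon\gamma^{3/2}$, then $T\lesssim1+\sqrt\gamma$ and $\mathcal E\asymp\Delta^4/(\Delta^2+\gamma)$, which is the order of the minimax exponent in [5].

Finally, take the wide Example 1 with $\Delta=\alpha=1$, and let $\gamma\to\infty$ subject to (1.3). The error stays above a positive constant. However, Σ has condition number 4 and $\mathrm{Tr}\,\Sigma/N\to\infty$, so the bound in [1, Theorem 1] tends to zero at any fixed confidence level. Appending Gaussian coordinates of sufficiently small total variance gives the same contradiction in $\ell_2$. The gap is in Sections 2.3.2 and 2.3.3 of [1], which treat the projection onto the sample span as independent of the sample.

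When $\epsilon=0$, we can also identify the best leading constant.

**Corollary 1.** *In the setting of Theorem 1, let $\epsilon=0$ and $\kappa_\alpha=\frac12(1+\sqrt{1+1/\alpha})$. For every problem in $\mathcal P$, w.h.p. both labels satisfy $y\hat f(y\mu)>0$ and*

$$\frac{\hat w^\top\Sigma\hat w}{\hat f(y\mu)^2}\le\frac{\kappa_\alpha}{\Delta^2}+\frac{2(\kappa_\alpha+\gamma)}{\Delta^4}.$$

*If $\gamma\ge2+\alpha$, the left side is w.h.p. at least $\kappa_\alpha/\Delta^2$ for some Gaussian problem in $\mathcal P$.*

*Proof.* Here $\omega=1$, so $S=\Sigma$, $f_*(y\mu)=y\tau$ and $Q\ge D/(1+\rho)$. Hence $w_*^\top\Sigma w_*\le\tau^2/D$ and $\mathrm Er^2\le\tau^2(1/D+(1+\rho)^2/D^2)$.

Put $\chi=H/(1+\alpha(1+H)^2)$. Up to negligible terms, (2.2) gives $\mathrm{Tr}(\Sigma\Psi)\le\chi\,\mathrm Er^2$. By Lemma 2, the ratio is then at most

$$\frac{1+\chi}D+\frac{\chi(1+\rho)^2}{D^2},$$

again up to negligible terms, with equality if $\Sigma=I$.

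The maximum of χ over $H$ is $\kappa_\alpha-1$, attained at $H=\sqrt{1+1/\alpha}$. Also $\chi\rho^2\le\gamma$. This gives the upper bound with $2/D^2$ to spare.

For the lower bound, take $s=\lambda=1$ and $d=\lceil(1+\alpha)N\rceil$ in (2.12). Then (2.13) gives $H\approx\sqrt{1+1/\alpha}$, and the term in $D^{-2}$ absorbs the negligible errors. ∎

### 2.4 Reversal of the classifier

We now modify only the points that the Gaussian Bayes rule misclassifies, and rescale the others to preserve the covariance.

Let $\Delta\ge2$ and $p=\Phi(-\Delta)$. In (2.12) take $\lambda=1$, $d=\lceil DN\rceil$ and $\gamma=D+1$, and write $x_0=y\Delta+z$. Let $P_0$ be the Gaussian problem with $s=1$. Let $P_1$ have $s=0$ when $yx_0<0$, and $s^2=1/(1-p)$ otherwise. Both problems have means $\pm\mu$ and covariance $I$. Problem $P_1$ satisfies (1.2) with $\epsilon=p/(1-p)\le e^{-\Delta^2/2}$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\Delta\ge2$ there is $\alpha_0>0$ such that, if $0<\alpha\le\alpha_0$ and (1.3) holds, then w.h.p.*

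$$\mathrm{err}\le e^{-c\Delta^2}\ \text{ under }P_0,\qquad\mathrm{err}\ge1-e^{-c\Delta^2}\ \text{ under }P_1.$$

*Proof.* In both problems $b_*=0$ by symmetry, and $\alpha H\ge D/2$ by (2.13). Since $h=0$ or $h\ge H$, we have $u(1-u)\le1/H$. Thus

$$\sigma^2\le\frac2D\Big((1-t)^2+\frac{t^2}D\Big).$$

If $|t|\ge1/3$, Lemma 2 now gives $\hat f(y\mu)\approx yt$ and $\hat w^\top\Sigma\hat w\lesssim t^2/D$ w.h.p. Applying (1.5) to $\hat f$ or to $-\hat f$, it suffices to show that $t\ge1/3$ under $P_0$ and $t\le-1$ under $P_1$.

Under $P_0$, with $\alpha\le1$, we have $t=D/(D+1+\rho)\ge D/(2D+3)>1/3$.

Under $P_1$, we have $u=1$ on $\{yx_0<0\}$ and $u\le2\alpha/D$ elsewhere. So as $\alpha\to0$, uniformly in $N$ satisfying (1.3),

$$t=\frac{\Delta\,\mathrm E[uyx_0]}{\alpha+\mathrm E[ux_0^2]}\longrightarrow-\Delta\,\frac{\mathrm EU}{\mathrm EU^2},$$

where $U$ has density proportional to $e^{-\Delta a-a^2/2}$ on $a>0$. Integration by parts gives $2\mathrm EU=\Delta\,\mathrm EU^2+\mathrm EU^3$. The limit is therefore at most $-D/2\le-2$. ∎

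## 3 Conclusions

For balanced classes with a shared covariance, and under (1.3), we have determined the critical separation and worst-case error exponent of KFLD up to absolute constants. The optimal Gaussian guarantee extends to all strictly sub-Gaussian classes. A larger variance proxy admits a small population of low-leverage points, whose worst possible effect is given by (1.1).

We have not treated unbalanced classes, a data-dependent α, or parameter ranges excluded by (1.3). Our examples use the linear kernel, and it remains open how closely a prescribed nonlinear kernel can approach them.

## Appendix

### Proof of Lemma 1

We use Gaussian linearization as in [13], followed by the moment generating function estimate used in [1, Lemma 1]. Put $q=\xi^\top A\xi/N$, $\Gamma=A^{1/2}\Sigma A^{1/2}$ and $\vartheta=\alpha/(8\sqrt N)$. Then $\mathrm{Tr}\,\Gamma=NH$ and $\|\Gamma\|\le1/\alpha$. In finite dimensions, with $g$ an independent standard Gaussian vector,

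$$\mathrm E_ye^{\vartheta Nq}=\mathrm E_ye^{\sqrt{2\vartheta}\,g^\top A^{1/2}\xi}\le\mathrm Ee^{\vartheta(1+\epsilon)g^\top\Gamma g}\le\exp\frac{\vartheta(1+\epsilon)NH}{1-4\vartheta/\alpha}\le e^{\vartheta(1+\epsilon)NH+\gamma/4}.$$

The final bound extends to $\mathcal H$ by projecting $A^{1/2}\xi$ onto increasing finite-dimensional subspaces and using monotone convergence. Jensen's inequality then gives

$$\mathrm E_y\big(q-(1+\epsilon)H\big)_+\le\frac{\log(1+e^{\gamma/4})}{\vartheta N}\le\frac{8+2\gamma}{\alpha\sqrt N}.$$

Truncate $q$ at $(1+\epsilon)H$. In each class, restore the mean $H$ by taking a convex combination with the constant $(1+\epsilon)H$. Each of these two steps changes the function in $L^1$ by at most the last displayed quantity. The result is a leverage function. ∎

### Proof of Lemma 2

Write $Z=O_*(a)$ if $\|Z\|_{L^p}\le C_p\Lambda^Ca$ for all $p\ge1$. By Hölder's inequality, such bounds multiply. Put $\tilde x=(1,x)$, $\hat\theta=(\hat b,\hat w)$, $\theta_*=(b_*,w_*)$, $J=\mathrm{diag}(0,I)$, and

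$$M=\frac1N\sum_i\tilde x_i\tilde x_i^\top+\alpha J,\qquad G=M^{-1}.$$

A superscript $(i)$ means that the $i$th summand is omitted here and in (1.4).

*Moment bounds.* By (1.2), if $\theta$ is independent of $x_i$ and $\|\theta\|=O_*(a)$, then $\theta^\top\tilde x_i=O_*(a)$. Minkowski's inequality, applied to squared coordinates in an eigenbasis of Σ, gives $\|\tilde x_i\|=O_*(\sqrt N)$. It also gives $\|\bar x\|=O_*(1)$ for the sample mean $\bar x$.

For $\theta=(b,v)$, Jensen's inequality gives

$$\theta^\top M\theta\ge\tfrac12(b+v^\top\bar x)^2+\alpha\|v\|^2.\tag{A.1}$$

Hence $\|G\|\le4+(1+2\|\bar x\|^2)/\alpha=O_*(1)$. Also $\|\hat w\|^2\le1/\alpha$ and $|\hat b|\le1+\|\hat w\|\|\bar x\|$, so $\|\hat\theta\|=O_*(1)$. All these bounds remain valid when one or two points are omitted.

*Omitting a point.* Let $h_i=\tilde x_i^\top G^{(i)}\tilde x_i/N$, $u_i=1/(1+h_i)$ and $r_i=y_i-\tilde x_i^\top\hat\theta^{(i)}=O_*(1)$. The Sherman–Morrison formula gives $y_i-\hat f(x_i)=u_ir_i$, together with

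$$\hat\theta-\hat\theta^{(i)}=\frac{u_ir_i}NG^{(i)}\tilde x_i,\qquad G^{(i)}-G=\frac{u_i}NG^{(i)}\tilde x_i\tilde x_i^\top G^{(i)}.$$

Thus $\|\hat\theta-\hat\theta^{(i)}\|=O_*(N^{-1/2})$. Its inner product with any vector that is independent of $x_i$ and has norm $O_*(1)$ is $O_*(1/N)$.

Consequently, for a fixed unit vector θ, omitting a point changes each of

$$\theta^\top\hat\theta,\qquad\theta^\top G\theta,\qquad\hat w^\top F\hat w$$

by $O_*(1/N)$. The Efron–Stein inequality [15, Theorem 3.1] states that $\mathrm{Var}\,Z\le\sum_i\mathrm E(Z-Z_i)^2$ whenever each $Z_i$ does not depend on $x_i$. So each of these three quantities has variance at most $\Lambda^C/N$, and the same argument applies to $\theta^\top G^{(i)}\theta$. In particular, $\lambda_{\max}(\Psi)\approx0$. The same increments show that $\|\mathrm E\hat\theta-\mathrm E\hat\theta^{(i)}\|$ and $\|\mathrm EG-\mathrm EG^{(i)}\|$ are at most $\Lambda^C/N$.

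*Replacing the leverages.* Conditioning on $x_i$ and applying the variance bound for $G^{(i)}$, we get

$$\mathrm E\big|h_i-\tilde x_i^\top(\mathrm EG)\tilde x_i/N\big|\le\Lambda^CN^{-1/2}.$$

By the Schur complement formula, the $\mathcal H$-block of $\mathrm EG$ is $A$. Hence $\tilde x_i^\top(\mathrm EG)\tilde x_i=\xi_i^\top A\xi_i+O_*(1)$, and

$$\mathrm E\big(u_i-u(x_i,y_i)\big)^2\le\mathrm E|h_i-h(x_i,y_i)|\le\Lambda^CN^{-1/2}.$$

By Cauchy–Schwarz, we may therefore replace $u_i$ by $u(x_i,y_i)$, with negligible error, in any expectation whose other factors are $O_*(1)$.

In dimension $n$ we have the identity

$$\sum_i(1-u_i)=\mathrm{Tr}\big(G(M-\alpha J)\big)=n+1-\alpha\,\mathrm{Tr}(\hat\Sigma_{\rm tot}+\alpha I)^{-1}.$$

Taking expectations proves part 3.

*The mean of $\hat\theta$.* The normal equations of (1.4) state that, for all $\theta=(b,v)$,

$$\alpha\,\hat w^\top v=\frac1N\sum_iu_ir_i\,\theta^\top\tilde x_i.\tag{A.2}$$

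Take expectations with θ fixed, replace $u_i$, and condition on $x_i$. Uniformly over unit vectors θ, this gives

$$\alpha\,(\mathrm E\hat w)^\top v\approx\mathrm E\big[u\,(y-\tilde x^\top\mathrm E\hat\theta)\,\theta^\top\tilde x\big].$$

The vector $\theta_*$ satisfies these equations exactly. Hence $\|M_*(\mathrm E\hat\theta-\theta_*)\|\approx0$, where $M_*=\mathrm E[u\tilde x\tilde x^\top]+\alpha J$.

Since $\mathrm Eu\ge1/(1+H)$ and $\|\mathrm E[ux]\|\le\Delta+1$, the weighted version of (A.1) gives $\|M_*^{-1}\|\le\Lambda^C$. Thus $\|\mathrm E\hat\theta-\theta_*\|\approx0$. Part 2 now follows from the variance bounds and Chebyshev's inequality.

*The covariance of $\hat w$.* Put $\theta=\hat\theta$ in (A.2), so that $\theta^\top\tilde x_i=y_i-u_ir_i$. Take expectations and replace $u_i$ as before. Each term then depends on $x_i$ and the independent vector $\hat\theta^{(i)}$, so $x_i$ may be replaced by a fresh point of its class. After that, $\hat\theta^{(i)}$ may be replaced by $\hat\theta$ with negligible error. We obtain

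$$\alpha\|w_*\|^2+\alpha\,\mathrm{Tr}\,\Psi\approx\mathrm E[ury]-\mathrm E\big[u^2(y-\hat f(x))^2\big].$$

Up to a term of negligible $L^2$ norm, $y-\hat f(x)=r-(\hat w-\mathrm E\hat w)^\top\xi$. The cross term in its square has mean zero over the training set. So the last expectation is $\approx\mathrm E[u^2r^2]+\mathrm E[u^2\xi^\top\Psi\xi]$.

Finally, the normal equations of (2.1) give $\alpha\|w_*\|^2=\mathrm E[ury]-\mathrm E[ur^2]$. Subtracting proves (2.2). ∎

### Proof of Lemma 3

We have

$$\omega=1+\frac{H-h}{1+H}+\frac{(H-h)^2}{(1+H)(1+h)}.$$

Together with $\mathrm E_yh=H$ and $\mathrm E_yh^2\le(1+\epsilon)H^2$, this proves (2.4).

Next, $\omega\le1+H\varphi$, where $\varphi=(1-h/H)_+\in[0,1]$ and $\mathrm E_y\varphi=\mathrm E_y(h/H-1)_+\le\epsilon$. If $v^\top\Sigma v=1$, then (1.2) gives $\Pr\{(v^\top\xi)^2>a\mid y\}\le2e^{-a/4}$. Therefore

$$\mathrm E_y[\varphi\,(v^\top\xi)^2]\le\int_0^\infty\min\{\epsilon,2e^{-a/4}\}\,da\le8\bar\epsilon.$$

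It follows that $S\preceq\mathrm E[\omega\xi\xi^\top]\preceq8B\Sigma$.

For the remaining claims, note that

$$\omega\ge\omega_0:=\frac{1+H}{1+(1+\epsilon)H}\ge\max\Big\{\frac12,\ 1-\frac{\epsilon H}{1+H}\Big\}.$$

Put $U=v^\top(\xi-\nu_y)$. Then $\mathrm E_y[\omega U^2]\ge\frac12\mathrm E_yU^2=\frac12\big(v^\top\Sigma v+(v^\top\nu_y)^2\big)$. This gives $S\succeq\Sigma/2$ and $(v^\top\nu_y)^2\le2\,\mathrm E_y[\omega U^2]$.

Since $\mathrm E_y[\omega U]=0$, we also have $\omega_0\,v^\top\nu_y=\mathrm E_y[(\omega-\omega_0)U]$. By (2.4), $\mathrm E_y[\omega-\omega_0]\le\epsilon H$. Cauchy–Schwarz therefore gives $(v^\top\nu_y)^2\le4\epsilon H\,\mathrm E_y[\omega U^2]$. Combining the two bounds on $(v^\top\nu_y)^2$ with $\mathrm E_y[\omega U^2]\le2v^\top Sv$ completes the proof of (2.5). ∎
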